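# Sharp bounds on the complexity of linear models for neural-network classes under log-concave inputs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The best accuracy that $n$ fixed basis functions can guarantee is determined for the hypothesis classes associated with sigmoidal perceptrons, ramp perceptrons and Barron's Fourier condition. The upper and lower bounds differ by an absolute constant factor. They hold for every input dimension $d$, every $n>d$ and every log-concave input distribution, hence on every convex domain. Up to that factor, the answer does not depend on the normalized distribution. For sigmoidal perceptrons and large $d$, accuracy $\varepsilon$ costs $d^{\Theta(\varepsilon^{-4})}$ fixed basis functions, against at most $\lceil\varepsilon^{-2}\rceil$ network units. The cost is exponential in $d$ precisely when $\varepsilon=O(d^{-1/4})$. The optimal bases are built from eigenfunctions of a diffusion operator adapted to the input distribution. Adaptation is necessary: a single basis serving all normalized log-concave distributions needs $d^{\exp\Theta(\varepsilon^{-2})}$ elements.

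**KEY WORDS:** Kolmogorov widths; perceptron networks; curse of dimensionality; log-concave measures; moment maps.

## 1. INTRODUCTION

By the Maurey–Jones–Barron theorem [1–3], a convex combination of sigmoidal perceptrons can be approximated within $\varepsilon$ in mean square by a network with about $\varepsilon^{-2}$ units. Neither the number $d$ of inputs nor their distribution affects this estimate. To know how much is gained by making the units adjustable, one must know how many *fixed* basis functions the same task requires. This is measured by the Kolmogorov $n$-width.

Barron [3] proved a lower bound of order $d^{-1}n^{-1/d}$ on the width of his Fourier class on the cube. Kůrková and Sanguineti [4] extended his argument to balls in variation with respect to perceptrons. Hlaváčková-Schindler and Sanguineti [5], whose paper is our starting point, proposed choosing a model for each operating environment by comparing such complexities. From metric entropy they derived a lower bound of order $\varepsilon^{-2d/(d+2)}/\log(1/\varepsilon)$ on the number of fixed basis functions. Siegel and Xu [6] later found the exact decay in $n$ for Heaviside and ramp units, with constants depending on $d$ and on the domain. For inputs uniform on a sphere, Wu and Long [7] characterized the widths through spherical harmonics. The lower bounds in these works are exponential in $d$ only if $\varepsilon$ decreases as $d$ grows.

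For fixed $\varepsilon$, upper bounds have come from polynomials. Degree $O(\varepsilon^{-4})$ suffices for perceptrons under certain highly symmetric distributions [8]. For general log-concave distributions the degree can still be chosen independently of $d$ [8, 9], but it may be exponentially large in $1/\varepsilon$. Bizeul and Klartag [10] discuss these rates for Lipschitz functions, including the change of behaviour on the cube at degree $d$. They also prove lower bounds of Gaussian type on the entropy of the Lipschitz class, for accuracies above a small negative power of $d$. These results leave an exponential gap in the exponent of $d$, and they do not tell whether some convex domains are intrinsically harder than others.

Our first objective is to settle this question. For $n>d$, put

$$k=\max\Big\{j:\binom{d+j}{d}\le n\Big\},\qquad \Lambda=\Lambda(n,d)=k+\frac{k^2}{d}. \tag{1}$$

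We prove (Theorem 4) that, under every isotropic log-concave distribution, the $n$-widths of the sigmoidal class, the ramp class and Barron's class are

$$\Lambda^{-1/4},\qquad \Lambda^{-3/4},\qquad \Lambda^{-1/2},$$

respectively, up to absolute constant factors. One subspace attains all three bounds.

The second objective is to locate the accuracy at which linear models meet the curse of dimensionality (Corollary 1). The third is to find the cost of using one linear model in all operating environments (Theorem 5).

The upper bounds use the diffusion associated with the moment map of Cordero-Erausquin and Klartag [11]. Its positive curvature and its action on linear functions are known from the work of Kolesnikov [12], Klartag [13] and Fathi [14]. We show that its low eigenvalues obey a counting bound of Gaussian type and that its eigenfunctions approximate ridge functions to second order. Because these estimates are uniform over log-concave measures, they can be applied again inside the cells of a partition, which gives the sharp bound for large $n$. The lower bounds rest on the slicing theorem of Klartag and Lehec [15].

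Section 2 fixes notation. Section 3 constructs the adapted basis. Sections 4 and 5 contain the general upper and lower estimates. Section 6 applies them to network classes and proves the main theorems. Section 7 discusses their scope.

## 2. MODELS, HYPOTHESIS CLASSES AND INPUT DISTRIBUTIONS

The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. The ambient space is $L_2(\mu)$, with norm $\|\cdot\|$, where $\mu$ is a probability measure on $\mathbb R^d$ with density $p$. For subsets $Y,M$ of this space, let

$$\|f-M\|=\inf_{g\in M}\|f-g\|,\qquad \delta(Y,M)=\sup_{f\in Y}\|f-M\|,\qquad d_n(Y)=\inf_{\dim V\le n}\delta(Y,V),$$

where $V$ ranges over linear subspaces. The unit ball in $G$-variation is $B(G)=\operatorname{cl}\operatorname{conv}(G\cup-G)$. Distance from a subspace is a continuous seminorm, so $\delta(B(G),V)=\delta(G,V)$. Networks with $n$ units from $G$ form the set $\operatorname{span}_nG$.

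*Theorem 1* (Maurey [1], Jones [2], Barron [3])

If $\|g\|\le1$ for all $g\in G$, then $\delta(B(G),\operatorname{span}_nG)\le n^{-1/2}$.

Let $H$ be the Heaviside function and $\kappa(t)=tH(t)$ the ramp function. We consider three kinds of hypothesis classes.

- $Y_\sigma=B(P_d(\sigma))$, where $P_d(\sigma)=\{\sigma(v\cdot x+b):v\in\mathbb R^d,\ b\in\mathbb R\}$ and $\sigma$ is a non-decreasing sigmoidal with limits $0$ and $1$.
- $Y_\kappa=B(\{\kappa(y\cdot x+b):|y|=1,\ b\in\mathbb R\})$.
- $\Gamma_\alpha$, for $0<\alpha\le2$, consists of the real functions $\int e^{i\omega\cdot x}\,dF(\omega)$, where $F$ is a finite complex measure with $\int|\omega|^\alpha\,d|F|\le1$. Barron's class corresponds to $\alpha=1$.

Here $|\cdot|$ is the Euclidean norm. Up to null sets, $\sigma$ is an average of translates of $H$, and $H(t)=\lim_{j\to\infty}\sigma(jt)$. Hence $Y_\sigma=Y_H$.

The measure $\mu$ is *log-concave* if $-\log p$ is convex, the value $+\infty$ being allowed. Uniform distributions on convex bodies are examples. It is *isotropic* if its mean is zero and its covariance is the identity. An affine change of variables always achieves this and leaves $Y_\sigma$ unchanged.

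We use the following standard facts (see References [16, 17]). Log-concavity is preserved by marginals, convolutions and restrictions to convex sets. A log-concave density on $\mathbb R$ with mean zero and variance one is at most $\min(1,Ce^{-c|t|})$.

*Theorem 2* (Klartag and Lehec [15]; see Reference [17] for this equivalent form)

Every isotropic log-concave density on $\mathbb R^d$ is bounded by $C^d$.

By a *profile* we mean a function $h\in C^2(\mathbb R)$ with bounded second derivative. Put

$$|h|_*^2=\int\frac{h''(t)^2}{1+t^2}\,dt,\qquad [h]=\min\big(\|h''\|_{L_2(\mathbb R)},\|h''\|_\infty\big),$$

so that $|h|_*\le\sqrt\pi\,[h]$. In Sections 2–4, $y$ is a unit vector and $s=y\cdot x$. If $h(0)=h'(0)=0$, the Cauchy–Schwarz inequality gives $h'(t)^2\le|h|_*^2(|t|+|t|^3/3)$. For isotropic log-concave $\mu$ it follows that

$$\|h(s)\|_{L_4(\mu)}+\|s\,h'(s)\|\le C|h|_*. \tag{2}$$

The approximating spaces of Section 4 contain the affine functions, so we may assume there that $h(0)=h'(0)=0$.

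## 3. A BASIS ADAPTED TO THE INPUT DISTRIBUTION

Throughout this section $\mu$ is isotropic and *regular*: $p=e^{-W}$, where $W$ is smooth and $a^{-1}I\le\nabla^2W\le aI$ for some $a\ge1$. The estimates in Proposition 1 and Lemma 3 will not depend on $a$.

The first two lemmas are known (see References [11–13] and [18, Section 4.1]). We include short proofs in the form needed here.

*Lemma 1*

There is a smooth $\Psi$ with $a^{-1}I\le\nabla^2\Psi\le aI$ such that $\nu=e^{-\Psi(\theta)}d\theta$ is a probability measure and $\nabla\Psi$ transports $\nu$ to $\mu$. Thus

$$\log\det\nabla^2\Psi=-\Psi+W(\nabla\Psi). \tag{3}$$

*Proof*

We use Caffarelli's contraction theorem [19, 20]: if $\nabla^2U_1\le AI$ and $\nabla^2U_2\ge BI>0$ in the sense of distributions, then the Brenier map between the probability densities $e^{-U_1}$ and $e^{-U_2}$, assumed to have finite second moments, is $\sqrt{A/B}$-Lipschitz.

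Let $\mathcal C$ be the set of functions $U$ with $U(0)=0$, $\nabla U(0)=0$ and $a^{-1}I\le\nabla^2U\le aI$ in the sense of distributions. It is convex, and compact for locally uniform convergence. Let $\nu_U$ be the probability measure with density proportional to $e^{-U}$.

The Brenier map from $\nu_U$ to $\mu$ and its inverse are both $a$-Lipschitz. The map therefore equals $\nabla\tilde U(\cdot-z)$ for unique $\tilde U\in\mathcal C$ and $z\in\mathbb R^d$. These maps are equi-Lipschitz and have mean zero, so compactness and uniqueness of Brenier maps show that $U\mapsto\tilde U$ is continuous. The Schauder–Tychonoff theorem gives a fixed point $U$.

Since $\mu$ is centred,

$$\int\nabla U(\theta-z)\,d\nu_U=0=\int\nabla U(\theta)\,d\nu_U.$$

Strict monotonicity of $\nabla U$ forces $z=0$. Adding a constant to $U$ gives $\Psi$. Its smoothness follows from (3) by interior regularity for the Monge–Ampère equation [21]. □

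We identify $L_2(\nu)$ with $L_2(\mu)$ through $x=\nabla\Psi(\theta)$. In this section $\mathbb E$ denotes integration against $\nu$. Subscripts denote derivatives, repeated indices are summed, and $(\Psi^{ij})=(\nabla^2\Psi)^{-1}$. Define

$$Q(u,v)=\Psi^{ij}u_iv_j,\qquad Q(u)=Q(u,u),\qquad Lu=\Psi^{ij}u_{ij}-W_j(\nabla\Psi)u_j.$$

Differentiating (3) once gives $\Psi^{ij}\Psi_{ijl}=-\Psi_l+W_j\Psi_{jl}$. It follows that $Lu=e^{\Psi}\partial_i(e^{-\Psi}\Psi^{ij}u_j)$. Hence $\mathbb E\,Q(u,v)=-\mathbb E\,uLv$ for compactly supported $u$. The same identity shows that $s=y\cdot\nabla\Psi$ satisfies

$$Ls=-s,\qquad \tau:=Q(s)=y\cdot\nabla^2\Psi\,y. \tag{4}$$

*Lemma 2* (Kolesnikov [12])

For every smooth $u$, $\ LQ(u)-2Q(u,Lu)\ge Q(u)$.

*Proof*

After a linear change of $\theta$, with the dual change of $x$, we may assume that $\nabla^2\Psi=I$ at the point considered. Differentiating (3) twice gives $L\Psi_{lm}=\Psi_{ijl}\Psi_{ijm}-\delta_{lm}+W_{lm}$ there. Consequently

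$$L\Psi^{lm}=\Psi_{ijl}\Psi_{ijm}+\delta_{lm}-W_{lm}.$$

Also $L(u_l)=(Lu)_l+\Psi_{ijl}u_{ij}+W_{jl}u_j$. With $B_{ij}=\Psi_{ijl}u_l$, the product rule yields

$$LQ(u)-2Q(u,Lu)=Q(u)+W_{lm}u_lu_m+\sum_{i,j}u_{ij}^2+\sum_{i,j}(u_{ij}-B_{ij})^2.$$

The last three terms are non-negative. □

The Riemannian metric $\nabla^2\Psi$ is complete, because it is equivalent to the Euclidean one. Let $\varrho$ be its distance. The operator $L$ is the weighted Laplacian, and Lemma 2 is the curvature condition $CD(1/2,\infty)$. We need three standard consequences [22, Chapters 3 and 5].

(a) $L$ is essentially self-adjoint on $C_c^\infty$. In particular, its domain contains every $f\in C^2$ with $f,Lf\in L_2(\nu)$.

(b) Every $D$ that is 1-Lipschitz for $\varrho$ satisfies $\mathbb E\,e^{u(D-\mathbb ED)}\le e^{u^2}$ for all real $u$.

(c) The semigroup $T_t=e^{tL}$ satisfies Wang's Harnack inequality [23]: for bounded $f$,

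$$(T_tf(\theta))^2\le T_t(f^2)(\theta')\,e^{\beta\varrho(\theta,\theta')^2},\qquad \beta=\frac1{2(e^t-1)}.$$

Using (c) to bound a heat trace is a known device (see Reference [24]). Here it gives the correct dependence on $d$ because the mean square distance is at most $2d$.

*Proposition 1*

For $1\le k\le d$, the spectral subspace of $-L$ corresponding to $[0,k/48]$ has dimension at most $(1+d/k)^{k/2}$.

*Proof*

Estimating the length of the segment from $\theta$ to $\theta'$ by the Cauchy–Schwarz inequality gives

$$\varrho(\theta,\theta')^2\le(\nabla\Psi(\theta)-\nabla\Psi(\theta'))\cdot(\theta-\theta').$$

Integration by parts gives $\mathbb E\nabla\Psi=0$ and $\mathbb E\,\theta\cdot\nabla\Psi=d$. So the 1-Lipschitz function $D(\theta)=(\int\varrho(\theta,\theta')^2d\nu(\theta'))^{1/2}$ satisfies $\mathbb ED^2\le2d$.

Choose $t$ with $\beta=k/(100d)$, that is, $e^t=1+50d/k$. Divide (c) by the exponential factor, integrate in $\theta'$, and apply Jensen's inequality. This gives

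$$(T_tf(\theta))^2\le e^{\beta D(\theta)^2}\|f\|^2.$$

Hence $\sum_j(T_tf_j)^2\le e^{\beta D^2}$ for any orthonormal basis $(f_j)$ of bounded functions, and

$$\operatorname{tr}T_{2t}\le\mathbb E\,e^{\beta D^2}\le e^{4\beta d}\,\mathbb E\,e^{2\beta(D-\mathbb ED)^2}\le e^{4\beta d}(1-8\beta)^{-1/2}\le e^{12\beta d}\le2^{k/4}.$$

The third inequality follows by averaging (b) over a centred Gaussian $u$ of variance $4\beta$.

The dimension in question is at most $e^{2tk/48}\operatorname{tr}T_{2t}$. Since $d/k\ge1$, we have $e^t\le(1+d/k)^6$ and $2\le1+d/k$. The claim follows. □

*Lemma 3*

If $h$ is a profile with $h(0)=h'(0)=0$, then $h(s)$ belongs to the domain of $L$ and $\|L(h(s))\|\le C|h|_*$.

*Proof*

By (4), $L(h(s))=\tau h''(s)-sh'(s)$. In view of (2) and (a), it suffices to prove that

$$\mathbb E\,\tau^2\varphi(s)\le C\int\frac{\varphi(t)}{1+t^2}\,dt \tag{5}$$

for bounded continuous $\varphi\ge0$.

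Lemma 2 with $u=s$ gives $L\tau\ge-\tau$. Take smooth compactly supported cut-offs $0\le\chi\le1$ that equal one on increasing balls and have $Q(\chi)\to0$ uniformly. Then

$$\mathbb E\,Q(\chi\tau)=-\mathbb E\,\chi^2\tau L\tau+\mathbb E\,\tau^2Q(\chi)\le\mathbb E\,\tau^2+\mathbb E\,\tau^2Q(\chi).$$

As $\tau$ is bounded, we obtain $\mathbb E\,Q(\tau)\le\mathbb E\,\tau^2<\infty$.

The same cut-offs show that $\mathbb E\,Q(u,s)=\mathbb E\,us$ whenever $u\in C^1$ and $u$, $us$, $Q(u,s)$ are integrable. Taking $u=s^3/3$ gives $\mathbb E\,s^2\tau=\mathbb E\,s^4/3\le C$.

Next take $u=\Phi(s)\tau$, where $\Phi(t)=\int_0^t\varphi$. Since $|Q(\tau,s)|\le\sqrt{\tau Q(\tau)}$, this choice is admissible, and it gives

$$\mathbb E\,\tau^2\varphi(s)\le\mathbb E\Big[|\Phi(s)|\big(|s|\tau+\sqrt{\tau Q(\tau)}\big)\Big]. \tag{6}$$

For $\varphi=1$, (6) implies $\mathbb E\tau^2\le C+C(\mathbb E\tau^2)^{1/2}$. Therefore $\mathbb E\,Q(\tau)\le\mathbb E\tau^2\le C$.

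For general $\varphi$, use $|\Phi(s)|\le(1+s^2)\int\varphi(t)(1+t^2)^{-1}dt$ in (6). Hölder's inequality and the moment bounds on $s$ then give (5). □

## 4. UPPER BOUNDS ON THE COMPLEXITY OF LINEAR MODELS

In this section and the next, $\mu$ is any isotropic log-concave measure. We begin with models whose dimension is at most exponential in $d$.

*Proposition 2*

For every integer $1\le k\le d$ there is a space $V$ of dimension at most $\binom{d+k}{d}$, containing the affine functions, such that

$$\|h(y\cdot x)-V\|\le C|h|_*/k$$

for all unit vectors $y$ and all profiles $h$.

*Proof*

For $k=1$, take the affine functions and use (2).

Let $k\ge2$. Convolve $p$ with a Gaussian of covariance $\eta I$, multiply by $e^{-\eta|x|^2}$, and normalize to an isotropic probability density $p_\eta$. This density is regular, and $p_\eta\to p$ in $L_1$ as $\eta\to0$. The set $E=\{p\le2p_\eta\}$ satisfies $\mu(E^c)\le2\|p-p_\eta\|_{L_1}$. Fix $\eta$ so that $\mu(E^c)\le k^{-4}$.

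Let $V'$ be the spectral subspace of Proposition 1 for $p_\eta$. By Lemma 3 and the spectral theorem, $h(s)$ is within $48C|h|_*/k$ of some $v\in V'$ in $L_2(p_\eta)$. By (2),

$$\|h(s)-1_Ev\|^2\le2\|h(s)-v\|^2_{L_2(p_\eta)}+\|h(s)\|_{L_4(\mu)}^2\,\mu(E^c)^{1/2}\le C|h|_*^2/k^2.$$

Let $V$ be spanned by $1_EV'$ and the affine functions. Put $N=\binom{d+k}{d}$. Then $N\ge(1+d/k)^k$ and $N\ge2(d+1)\ge6$. Hence $\dim V\le\sqrt N+d+1\le N$. □

For larger models we use Proposition 2 on the cells of a partition. A cube of side $\eta$ has diameter $\eta\sqrt d$, and estimating by the diameter would lose powers of $d$. A random shift of the grid, as in dithered quantization, avoids this loss.

*Proposition 3*

There is an absolute constant $C_1\ge1$ with the following property. For $0<\eta\le1/2$ there is a space $V$ of dimension at most $(C_1/\eta)^d$, containing the affine functions, such that

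$$\|h(y\cdot x)-V\|\le C\eta^2[h]/d$$

for all unit vectors $y$ and all profiles $h$.

*Proof*

*Step 1: two consequences of log-concavity.* Take $p$ upper semicontinuous. Let $M=p(x_0)$ be its maximum and put $q=p/M$. For $0<\beta<1$ we have $Mq(x)^\beta\le p(\beta x+(1-\beta)x_0)$. The density of $s$ under $\mu$ is at most one. Hence the image of $Mq^\beta dx$ under $x\mapsto y\cdot x$ has a density $g_\beta$ with

$$\|g_\beta\|_{L_1(\mathbb R)}\le\beta^{-d},\qquad \|g_\beta\|_\infty\le\beta^{-d}. \tag{7}$$

Tile $\mathbb R^d$ by the unit lattice cubes $A$ and put $q_A=\sup_Aq$. We claim that

$$\sum_Aq_A^{1/16}\le C^d. \tag{8}$$

The ball $|x|\le\sqrt{2d}$ has $\mu$-measure at least $1/2$ and meets at most $C^d$ cubes. So some cube $A_0$ has $\mu(A_0)\ge c^d$. Take $\beta=1/16$ and arbitrary points $x_A\in A$. The inequality $p(\beta x_A+(1-\beta)z)\ge q(x_A)^\beta p(z)$ gives

$$\mu(\beta x_A+(1-\beta)A_0)\ge(1-\beta)^dq(x_A)^\beta\mu(A_0).$$

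No point lies in more than $17^d$ of the sets on the left. Summing over $A$ proves (8).

*Step 2: the partition.* Put $\eta_A=\eta\,q_A^{-1/(16d)}$, and call $A$ active if $\eta_A\le1$. On the union $Z$ of the other cubes, $q<\eta^{16d}$. By (7) with $\beta=1/2$, $\mu(Z)\le(2\eta^8)^d$. So (2) gives

$$\int_Zh(s)^2d\mu\le C[h]^2(\sqrt2\,\eta^4)^d\le C[h]^2\eta^4/d^2. \tag{9}$$

Let $\zeta$ be uniform on the finite set $\mathcal G=(2d+1)^{-1}\{-d,\dots,d\}^d$. Intersect each active cube $A$ with the cubes

$$\eta_A\big(j+\zeta+[-\tfrac12,\tfrac12)^d\big),\qquad j\in\mathbb Z^d.$$

Call the intersections of positive $\mu$-measure *cells*. By (8), their number is at most $\sum_{A\text{ active}}(3/\eta_A)^d\le(C/\eta)^d$. For $x$ in a cell $K$, put $\xi(x)=y\cdot(x-z_K)$, where $z_K$ is the centre of the small cube defining $K$.

Fix $x$ in an active cube $A$, and round $x/\eta_A$ to the nearest point of $(2d+1)^{-1}\mathbb Z^d$. That point equals $j+\zeta+U$, where $j$ indexes the small cube containing $x$ and $U$ is uniform on $\mathcal G$. The rounding error has length at most one. Therefore

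$$|\xi(x)|\le\eta\,q(x)^{-1/(16d)}(1+|y\cdot U|). \tag{10}$$

The law of $U$ does not depend on $x$. Its coordinates are independent, symmetric and bounded by $1/2$, so $\mathbb E(1+|y\cdot U|)^4\le C$.

*Step 3: approximation on the cells.* The normalized restriction $\mu_K$ of $\mu$ to a cell is log-concave. Let $m_K$ and $\varsigma_K^2$ be the mean and variance of $s$ under $\mu_K$. Make $\mu_K$ isotropic and apply Proposition 2 with $k=d$. The relevant profile is $t\mapsto h(m_K+\varsigma_Kt)$.

Let $V_\zeta$ be the direct sum of the resulting spaces, each extended by zero outside its cell. It does not depend on $y$ or $h$, and $\dim V_\zeta\le4^d(C/\eta)^d$. With (9), we obtain

$$\|h(s)-V_\zeta\|^2\le\frac C{d^2}\Big([h]^2\eta^4+\int h''(u)^2S_\zeta(u)\,du\Big), \tag{11}$$

where

$$S_\zeta(u)=\sum_K\mu(K)F(\varsigma_K,u-m_K),\qquad F(\varsigma,u)=\frac{\varsigma^5}{\varsigma^2+u^2}.$$

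The function $F$ increases in $\varsigma$. It satisfies $F(t\varsigma,u)\le t^5F(\varsigma,u)$ for $t\ge1$, and $\int F(\varsigma,u)\,du=\pi\varsigma^4$.

Under $\mu_K$ the density of $s$ is at most $1/\varsigma_K$. Together with Chebyshev's inequality, this shows that both $|\xi|\ge\varsigma_K/8$ and $|s-m_K|\le2\varsigma_K$ hold with probability at least $1/2$. On that event,

$$F(\varsigma_K,u-m_K)\le9F(\varsigma_K,u-s)\le9F(8|\xi|,u-s).$$

Thus $S_\zeta(u)\le18\int_{Z^c}F(8|\xi|,u-s)\,d\mu$. Averaging over $\zeta$ and using (10) gives

$$\mathbb E_\zeta S_\zeta\le18\,g_\beta*\mathbb E_UF\big(8\eta(1+|y\cdot U|),\cdot\big),\qquad\beta=1-\frac5{16d}.$$

Here $\beta^{-d}\le2$, and the second factor of the convolution has integral at most $C\eta^4$. By (7), $\mathbb E_\zeta S_\zeta$ has norm at most $C\eta^4$ in both $L_1(\mathbb R)$ and $L_\infty(\mathbb R)$. Hence (11) yields

$$\mathbb E_\zeta\|h(s)-V_\zeta\|^2\le C[h]^2\eta^4/d^2.$$

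*Step 4: a deterministic space.* Let $\bar\Pi$ be the average of the orthogonal projections onto the spaces $V_\zeta$. Then $0\le\bar\Pi\le I$ and $\operatorname{tr}\bar\Pi\le(C/\eta)^d$. Let $V$ be spanned by the affine functions and the eigenvectors of $\bar\Pi$ with eigenvalue above $1/2$. Its dimension is at most $2\operatorname{tr}\bar\Pi+d+1$. For every $f$,

$$\|f-V\|^2\le2\langle(I-\bar\Pi)f,f\rangle=2\,\mathbb E_\zeta\|f-V_\zeta\|^2.\qquad\square$$

The two propositions combine into an inequality of Jackson type, valid for all ridge functions.

*Theorem 3*

For every $n>d$ there is a space $X_n$ of dimension at most $n$, containing the affine functions, such that

$$\|h(y\cdot x)-X_n\|\le C[h]/\Lambda(n,d)$$

for all unit vectors $y$ and all profiles $h$.

*Proof*

Let $k$ be as in (1). If $k<2C_1d$, then $\Lambda\asymp\min(k,d)$, and we apply Proposition 2 with $\min(k,d)$.

Otherwise apply Proposition 3 with $\eta=C_1d/k$. The dimension is at most $(k/d)^d\le\binom{d+k}{d}\le n$, and $\eta^2/d\le2C_1^2/\Lambda$. □

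## 5. MATCHING LOWER BOUNDS FOR LINEAR MODELS

By Theorem 3, a suitable $n$-dimensional model reproduces plane waves whose frequency is small compared with $\sqrt\Lambda$. We now show that no model reaches substantially higher frequencies. The trace estimate in the proof goes back to Ismagilov [25] and is also used in Reference [7]. Since $\mu$ need not have any symmetry, we apply it on a carefully chosen ball.

*Proposition 4*

There is an absolute constant $C_0$ with the following property. Let $n>d$, let $V$ be a subspace of complex $L_2(\mu)$ of dimension at most $n$, and let $R^2\ge C_0\Lambda(n,d)$. If $\omega$ is a centred Gaussian vector with covariance $(R^2/d)I$, then

$$\mathbb E_\omega\|e^{i\omega\cdot x}-V\|^2\ge1/16.$$

*Proof*

Suppose the contrary, and put $a=R^2/d$. Regard $\Phi(x)=e^{i\omega\cdot x}$ as a unit vector in the $L_2$ space of the variable $\omega$. Then

$$\langle\Phi(x),\Phi(x')\rangle=e^{-a|x-x'|^2/2}.$$

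Write the projection of $e^{i\omega\cdot x}$ onto $V$ as $\sum_jc_j(\omega)f_j(x)$, with $(f_j)$ an orthonormal basis of $V$. Let $S$ be the span of the functions $c_j$. Then $\dim S\le n$ and $\int\operatorname{dist}(\Phi(x),S)^2d\mu<1/16$. By Markov's inequality, the set

$$E=\{x:\ \operatorname{dist}(\Phi(x),S)^2\le1/4,\ \ |x|\le2\sqrt d\}$$

has $\mu(E)\ge1/2$.

Let $\mu'$ be a probability measure on $E$. Let $J$ be a linear contraction into a Hilbert space, with $\|J\Phi(x)\|^2\ge1/2$ for $\mu'$-almost all $x$. The projection of $J\Phi(x)$ onto $JS$ then has squared norm at least $1/4$. Integrate this bound and apply the Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product. The result is

$$\iint|\langle J\Phi(x),J\Phi(x')\rangle|^2\,d\mu'(x)\,d\mu'(x')\ge\frac1{16n}. \tag{12}$$

We shall contradict (12). Let $k$ be as in (1), so that $n<\binom{d+2k}{d}$. Put $c_1=(576\cdot192^3)^{-1}$.

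*Case $k\ge c_1d$.* Let $J$ be the identity and $\mu'$ the normalized restriction of $\mu$ to $E$. By Theorem 2, the left side of (12) is at most $(Cd/R^2)^{d/2}$. Moreover, $n\le(Ck/d)^d\le(C\Lambda/d)^{d/2}$. This contradicts (12) if $C_0$ is large.

*Case $k<c_1d$.* Choose a Euclidean ball $B(z,r)$ that maximizes $\mu(E\cap B(z,r))\,r^{-d/2}$. Theorem 2 gives $\mu(B(z,r))\le(Cr/\sqrt d)^d$, and $E$ is bounded, so the maximum exists. Comparison with $B(0,2\sqrt d)$ shows that $r\ge c\sqrt d$.

From now on measure $x$ from the centre $z$; this does not affect the formula for the inner products. Let $\mu_0$ be the normalized restriction of $\mu$ to $E\cap B(z,r)$. By maximality, every ball of radius $tr$ has $\mu_0$-measure at most $t^{d/2}$.

For a unit vector $e$ and $0<t<1$, the cap $\{|x|\le r,\ e\cdot x\ge tr\}$ lies in a ball of radius $r\sqrt{1-t^2}$. Hence $\mu_0(|e\cdot x|\ge tr)\le2\exp(-t^2d/4)$, and for every positive integer $l$,

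$$\int|e\cdot x/r|^{2l}\,d\mu_0\le2(4l/d)^l.$$

Also $\mu_0(|x|\le r/4)\le1/2$. Let $\mu'$ be $\mu_0$ conditioned on $|x|>r/4$. Then

$$\iint|\cos\angle(x,x')|^{2l}\,d\mu'\,d\mu'\le4(64l/d)^l. \tag{13}$$

The correspondence

$$\Phi(x)\longmapsto e^{-a|x|^2/2}\Big(\frac{a^{j/2}x^{\otimes j}}{\sqrt{j!}}\Big)_{j\ge0}$$

preserves inner products. It therefore extends to an isometry on the closed span of the vectors $\Phi(x)$. Extend it by zero on the orthogonal complement, and obtain $J$ by deleting the components with $j<l$, where $l=3k$.

The quantity $\|J\Phi(x)\|^2$ is the probability that a Poisson variable of mean $a|x|^2$ is at least $l$. For $\mu'$-almost all $x$, we have $a|x|^2\ge cR^2\ge8l$ if $C_0$ is large. Chebyshev's inequality then gives $\|J\Phi(x)\|^2\ge1/2$. Furthermore,

$$|\langle J\Phi(x),J\Phi(x')\rangle|\le e^{-a(|x|^2+|x'|^2)/2}\sum_{j\ge l}\frac{(a|x\cdot x'|)^j}{j!}\le|\cos\angle(x,x')|^l.$$

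Since $n\le(3d/k)^{2k}$, inequalities (12) and (13) imply

$$1\le64\,n\,(192k/d)^{3k}\le64\,(9\cdot192^3\,k/d)^k<1,$$

a contradiction. □

## 6. APPLICATION TO PERCEPTRON AND FOURIER CLASSES

We can now prove the main result.

*Theorem 4*

Let $d\ge1$ and $n>d$, and let $\mu$ be any isotropic log-concave measure on $\mathbb R^d$. Let $\sigma$ be a non-decreasing sigmoidal and $0<\alpha\le2$. With $\Lambda$ given by (1),

$$d_n(Y_\sigma)\asymp\Lambda^{-1/4},\qquad d_n(Y_\kappa)\asymp\Lambda^{-3/4},\qquad d_n(\Gamma_\alpha)\asymp\Lambda^{-\alpha/2}$$

in $L_2(\mu)$, with absolute constants. The space $X_n$ of Theorem 3 attains all the upper bounds. The estimate for $Y_\sigma$ does not require isotropy.

*Proof*

Write $g_0=H$ and $g_1=\kappa$, and let $r\in\{0,1\}$.

*Upper bounds.* Convolve $g_r$ with a smooth, even, compactly supported mollifier of width $\eta$. The result $h$ satisfies

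$$\|g_r-h\|_{L_2(\mathbb R)}\le C\eta^{r+1/2},\qquad\|h''\|_{L_2(\mathbb R)}\le C\eta^{r-3/2}.$$

For $|y|=1$ the density of $y\cdot x$ is at most one. So Theorem 3 gives

$$\|g_r(y\cdot x+b)-X_n\|\le C\big(\eta^{r+1/2}+\eta^{r-3/2}/\Lambda\big).$$

The choice $\eta=\Lambda^{-1/2}$ proves the first two upper bounds.

Theorem 3 also shows that $\cos(\omega\cdot x+b)$ is within $C\min(1,|\omega|^2/\Lambda)\le C|\omega|^\alpha\Lambda^{-\alpha/2}$ of $X_n$. Integration against $|F|$ proves the third.

*Lower bound for $\Gamma_\alpha$.* Let $\dim V\le n$ and $\delta(\Gamma_\alpha,V)=\varepsilon$, and complexify $V$. Both $|\omega|^{-\alpha}\cos(\omega\cdot x)$ and $|\omega|^{-\alpha}\sin(\omega\cdot x)$ belong to $\Gamma_\alpha$. Proposition 4 with $R^2=C_0\Lambda$ gives

$$1/16\le2\varepsilon^2\,\mathbb E|\omega|^{2\alpha}\le6\varepsilon^2R^{2\alpha}.$$

*Lower bounds for $Y_\sigma$ and $Y_\kappa$.* Let $\varepsilon<\infty$ be the deviation from $V$ of the class generated by $g_r$. Let $\Pi$ be the orthogonal projection onto the complexification of $V$. Take $y$ centred Gaussian with covariance $I/d$. The residuals $\rho_b=(I-\Pi)g_r(y\cdot x-b)$ satisfy $\|\rho_b\|\le|y|^r\varepsilon$.

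Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-8,8]$. Put $R=\lceil\sqrt{C_0\Lambda}\rceil$, and let $h_j(t)=\chi(t)e^{ijt}$ for integers $R\le j<2R$. Chebyshev's inequality gives

$$\mathbb E_y\|e^{ijy\cdot x}-h_j(y\cdot x)\|^2\le1/64.$$

By Proposition 4 and the triangle inequality,

$$\mathbb E_y\|(I-\Pi)h_j(y\cdot x)\|^2\ge1/64. \tag{14}$$

On the other hand, $h_j(t)=\int h_j^{(r+1)}(b)\,g_r(t-b)\,db$. Therefore

$$(I-\Pi)h_j(y\cdot x)=\int h_j^{(r+1)}(b)\,\rho_b\,db.$$

The derivative $h_j^{(r+1)}(b)$ is a combination of the functions $\chi^{(m)}(b)e^{ijb}$, $m\le r+1$, with coefficients at most $CR^{r+1}$ in modulus. Apply Bessel's inequality to the $L_2(\mu)$-valued functions $b\mapsto\chi^{(m)}(b)\rho_b$. This gives

$$\sum_j\|(I-\Pi)h_j(y\cdot x)\|^2\le CR^{2r+2}|y|^{2r}\varepsilon^2.$$

Averaging over $y$ and using (14), we get $R/64\le CR^{2r+2}\varepsilon^2$. Hence $\varepsilon\ge c\Lambda^{-(2r+1)/4}$.

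The last assertion follows from the affine invariance of $Y_\sigma$. □

The usual bounds on binomial coefficients give

$$\Lambda\asymp\frac{\log n}{\log(2+d/\log n)}\quad(d<n\le2^d),\qquad\qquad\Lambda\asymp d\,n^{2/d}\quad(n\ge2^d).$$

*Example 1 (Exponentially large models)*

For the uniform distribution on any convex body and $n\ge2^d$, Theorem 4 gives $d_n(Y_\sigma)\asymp d^{-1/4}n^{-1/(2d)}$. This determines the dependence on the dimension and on the domain in the rate of Reference [6]. The cube $[0,1]^d$ becomes isotropic after a translation and a dilation by $\sqrt{12}$. So on the cube $d_n(\Gamma_1)\asymp d^{-1/2}n^{-1/d}$ in this range, which exceeds the lower bound in Reference [5, Example 5] by a factor of order $\sqrt d$.

Let $n_\mu(\varepsilon)$ be the least $n$ with $d_n(Y_\sigma)\le\varepsilon$ in $L_2(\mu)$.

*Corollary 1*

There is an absolute $\varepsilon_0>0$ such that, for all $d$, all log-concave $\mu$ on $\mathbb R^d$ and all $0<\varepsilon\le\varepsilon_0$,

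$$\log n_\mu(\varepsilon)\asymp\log\binom{d+\lceil\varepsilon^{-4}\rceil}{d}.$$

*Proof*

For $\lambda\ge1$, put

$$\ell(\lambda)=\log\binom{d+\lceil\lambda\rceil}{d}\asymp\min(\lambda,d)\,\log\big(1+\max(\lambda/d,\,d/\lambda)\big).$$

Multiplying $\lambda$ by a constant changes $\ell(\lambda)$ by a bounded factor. By (1), $\log n\asymp\ell(k)\asymp\ell(\Lambda)$ for $n>d$.

For small $\varepsilon$, Theorem 4 gives $n_\mu(\varepsilon)>d+1$. Increasing $n$ by one multiplies $\Lambda$ by at most four. Applying Theorem 4 at $n_\mu(\varepsilon)$ and at $n_\mu(\varepsilon)-1$ therefore gives $\Lambda(n_\mu(\varepsilon),d)\asymp\varepsilon^{-4}$. □

For example, if $d\ge\varepsilon^{-8}$, the best linear model has $d^{\Theta(\varepsilon^{-4})}$ basis functions, whereas Theorem 1 provides a network with $\lceil\varepsilon^{-2}\rceil$ units. The linear model has at least exponential size in $d$ exactly when $\varepsilon=O(d^{-1/4})$.

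The space $X_n$ depends on $\mu$. To measure the importance of this dependence, let $N(\varepsilon,d)$ be the least dimension of a space $V$ of Borel functions on $\mathbb R^d$ such that

$$\inf_{v\in V}\|g-v\|_{L_2(\mu)}\le\varepsilon$$

for every $g\in P_d(H)$ and *every* isotropic log-concave $\mu$.

*Theorem 5*

For all sufficiently small $\varepsilon>0$,

$$e^{c/\varepsilon^2}\le\liminf_{d\to\infty}\frac{\log N(\varepsilon,d)}{\log d}\le\limsup_{d\to\infty}\frac{\log N(\varepsilon,d)}{\log d}\le e^{C/\varepsilon^2}.$$

The proof uses distributions that are non-Gaussian in one hidden direction, as in Reference [26]. It also uses Meixner–Pollaczek polynomials, as does the study of exponential weights in Reference [27].

*Proof*

*One variable.* The density $w(t)=1/(2\cosh(\pi t/2))$ is isotropic and log-concave, and $\int e^{zt}w(t)\,dt=1/\cos z$ for $|\operatorname{Re}z|<\pi/2$. Define polynomials $\pi_j$ by

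$$\sum_j\pi_j(t)z^j=\frac{e^{t\arctan z}}{\sqrt{1+z^2}}.$$

The integral formula shows that they are orthonormal in $L_2(w)$ and that

$$\int e^{i\omega t}\pi_j(t)w(t)\,dt=\frac{i^j\tanh^j\omega}{\cosh\omega}.$$

They are complete because $w$ has exponential tails. For $j\ge1$, Fourier inversion gives

$$\Big|\int_b^\infty\pi_jw\,dt\Big|\le a_j:=\frac1\pi\int_0^\infty\frac{\tanh^j\omega}{\omega\cosh\omega}\,d\omega,$$

with equality when $b=0$ and $j$ is odd.

For $j\ge2$ we have $a_j\asymp1/(\sqrt j\,\log j)$. The lower bound comes from the interval of length one starting at $\frac12\log j$. For the upper bound, the integrand is at most $Ce^{-c\sqrt j}$ when $\omega\le\frac14\log j$. On the remaining range, use $1/\omega\le4/\log j$ and

$$\int_0^\infty\frac{\tanh^j\omega}{\cosh\omega}\,d\omega=\int_0^{\pi/2}\sin^j\phi\,d\phi\le C/\sqrt j.$$

Let $e_m(b)$ be the distance in $L_2(w)$ from $H(\cdot-b)$ to the polynomials of degree at most $m$, where $m\ge2$. Parseval's identity gives

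$$c/\log m\le e_m(0)^2\le\sup_be_m(b)^2\le C/\log m. \tag{15}$$

*Upper bound.* Every isotropic log-concave density on $\mathbb R$ is at most $Cw(ct)$. By (15), the polynomials in $x$ of total degree at most $m=\lceil e^{C/\varepsilon^2}\rceil$ form an admissible space. Its dimension is at most $(d+1)^m$.

*Lower bound.* Fix $m\ge2$, and suppose that admissible spaces $V$ of dimension at most $d^{m/2}$ exist for arbitrarily large $d$. By (15), it suffices to show that $e_m(0)\le2\varepsilon$.

Let $\gamma_d$ be the standard Gaussian measure and $\Pi$ the orthogonal projection of $L_2(\gamma_d)$ onto $V\cap L_2(\gamma_d)$. Let $\mathrm{He}_j$ be the orthonormal Hermite polynomials. For unit vectors $y,y'$, the functions $\mathrm{He}_j(y\cdot x)$ and $\mathrm{He}_j(y'\cdot x)$ have inner product $(y\cdot y')^j$. Take $y,y'$ independent and uniform on the sphere. The Hilbert–Schmidt estimate used for (12) gives

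$$\mathbb E_y\|\Pi\,\mathrm{He}_j(y\cdot x)\|^2_{L_2(\gamma_d)}\le\big(\dim V\cdot\mathbb E(y\cdot y')^{2j}\big)^{1/2}\le d^{m/4}(2j/d)^{j/2}.$$

For each $j>m$, the left side is at most one and tends to zero. Summing with weights $2^{-j}$, we can choose $y=y_d$ so that $\Pi\,\mathrm{He}_j(y_d\cdot x)\to0$ for all $j>m$.

Let $\mu_d$ be the product of $w$ along $y_d$ and the standard Gaussian measure on $y_d^\perp$. It is isotropic and log-concave, and $\gamma_d\le C\mu_d$. Choose $v_d\in V$ within $2\varepsilon$ of $H(y_d\cdot x)$ in $L_2(\mu_d)$. Then $\|v_d\|_{L_2(\gamma_d)}\le C$.

Let $u_d(t)$ be the Gaussian average of $v_d$ over the hyperplane $y_d\cdot x=t$. Then $\|H-u_d\|_{L_2(w)}\le2\varepsilon$. For $j>m$,

$$\langle u_d,\mathrm{He}_j\rangle_{\gamma_1}=\langle v_d,\Pi\,\mathrm{He}_j(y_d\cdot x)\rangle_{\gamma_d}\to0.$$

A subsequence of $(u_d)$ converges weakly in $L_2(w)$, and hence in $L_2(\gamma_1)$. Its limit has no Hermite coefficients above degree $m$, so it is a polynomial of degree at most $m$. It lies within $2\varepsilon$ of $H$ in $L_2(w)$. Thus $e_m(0)\le2\varepsilon$. □

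Table I compares the three kinds of models.

*Table I. Number of basis functions for a small fixed accuracy $\varepsilon$ on $Y_\sigma$, with isotropic log-concave inputs and $d\to\infty$.*

| Basis may depend on | Complexity | Source |
|---|---|---|
| The mapping and the input distribution (network) | at most $\lceil\varepsilon^{-2}\rceil$ | Theorem 1 |
| The input distribution only | $d^{\Theta(\varepsilon^{-4})}$ | Corollary 1 |
| Neither | $d^{\exp\Theta(\varepsilon^{-2})}$ | Theorem 5 |

## 7. CONCLUDING REMARKS

For log-concave inputs, the linear side of the comparison proposed in Reference [5] is governed by one quantity. An optimal model with $n$ fixed basis functions resolves frequencies up to order $\sqrt{\Lambda(n,d)}$, whatever the normalized input distribution may be. At fixed accuracy, the advantage of perceptron networks is therefore polynomial in $d$, with degree of order $\varepsilon^{-4}$. It becomes exponential at accuracy of order $d^{-1/4}$.

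Theorem 5 gives a quantitative reason to keep a separate linear model for each operating environment. Polynomials are optimal in order, on the scale of that theorem, among bases that ignore the input distribution. Adapting the basis lowers the exponent of $d$ from $\exp\Theta(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-4})$.

The results concern model size and do not provide an efficient procedure for computing the adapted basis from data. The upper bounds cover smoothness up to order two, which includes sigmoidal and ramp units. Equally uniform bounds for higher powers of the ramp function are not established here.
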